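# Sliding Beyond the Black-Box Rate for Hölder-Smooth Minimax Problems with Hidden Separable Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem $\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x)+\langle y,\mathbf Bx\rangle-g(y)$, where $f$ and $g$ are convex, have $\nu$-Hölder subgradients, and are available only through subgradient oracles. Sliding methods evaluate each function $O(\varepsilon^{-2/(1+3\nu)})$ times, which is optimal over the whole Hölder class. We show that this rate can be beaten on sums of arbitrarily many convex terms that each depend on at most $k$ linear forms, even when the terms and the linear forms are unknown and only subgradients of the sum are observed. The class contains absolute-deviation and hinge losses, total variation, and separable functions in any basis.

For every Lipschitz function of this form, a randomized fixed-step method needs $\widetilde O(k^3\varepsilon^{-3/2})$ subgradients instead of $O(\varepsilon^{-2})$, in any dimension. For general $\nu$ the exponent is $(3-\nu)/(2+2\nu)$, an improvement whenever $\nu<1/3$. The evaluations can be grouped into
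$$\widetilde O\Big(\min\big\{\varepsilon^{-\frac2{1+3\nu}},\ k^{\frac{1-\nu}{2+2\nu}}\varepsilon^{-\frac1{1+\nu}}\big\}\Big)$$
parallel rounds. We prove that this number of rounds is optimal, up to logarithms, for all $k$, $\nu$ and $\varepsilon$. The bounds for $f$ and $g$ hold simultaneously, together with $O(1/\varepsilon)$ matrix-vector products.

## 1 Introduction

We study the saddle-point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y)=f(x)+\langle y,\mathbf Bx\rangle-g(y),\tag{1}$$
where $\mathcal X,\mathcal Y$ are compact convex sets and $f,g$ are convex. Nguyen and Gasnikov (2026) proved that the three oracles of this problem can be charged separately. If the subgradients of $f$ are $\nu$-Hölder, their method evaluates $f'$ only $O(\varepsilon^{-2/(1+3\nu)})$ times, whatever $g$ and $\mathbf B$ are. This matches the classical lower bound, and their experiments on $f(x)\propto\sum_i|x_i|^{1+\nu}$ display the same exponent.

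The lower bound, however, comes from a smoothed maximum of a growing number of coordinates. The test functions just mentioned, like most nonsmooth objectives in practice, are *sums* of terms of small dimension:
$$f(x)=\sum_{j=1}^J\phi_j(\mathbf A_jx),\qquad \mathbf A_j\in\mathbb R^{k\times d}.\tag{2}$$
When the terms are known, they can be smoothed one by one, and the nonsmooth rate improves from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ (Nesterov, 2005). This is the standard argument for opening the black box.

We ask whether the box has to be opened. Can a method that sees only $f'(x)$, and knows nothing about $J$, $\phi_j$ or $\mathbf A_j$, beat the black-box rate on all functions (2)? We show that it can.

### 1.1 Main Contributions

**A faster rate from the same oracle.** For any Lipschitz function of the form (2), our method reaches expected error $\widetilde O(k^2N^{-2/3})$ after $N$ subgradient evaluations (Corollary 4.4). The bound does not depend on $d$ or $J$. It needs no condition on the $\mathbf A_j$, which may overlap and be arbitrarily ill-conditioned. We are not aware of an earlier dimension-free bound below $N^{-1/2}$ for this class and oracle, even for $k=1$.

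**Hölder-smooth minimax problems.** We extend the result to all Hölder exponents and to Problem (1), with separate counts for $f'$, $g'$ and $\mathbf B$ (Theorem 4.2 and Table 1).

**Optimal parallel complexity.** We determine the number of sequential rounds of queries for all $k$, $\nu$ and $\varepsilon$, up to logarithms (Corollary 4.3 and Theorem 4.6). For fixed $k$ and $\nu=0$ it is $\widetilde\Theta(\varepsilon^{-1})$, the iteration count of smoothing with known terms.

**Linear optimization oracles.** A point can be approximately projected onto an unknown Minkowski sum of low-dimensional sets with $\widetilde O(\varepsilon^{-3/2})$ linear optimizations. The Frank–Wolfe bound is $O(\varepsilon^{-2})$ (Corollary 4.5).

We do not determine the optimal *total* number of evaluations. For fixed $k$ and $\nu=0$, its exponent lies between $1$ and $3/2$.

### 1.2 Related Work

**Sliding and Hölder smoothness.** The rate $\varepsilon^{-2/(1+3\nu)}$ is optimal for the Hölder class (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015) and is attained by Nesterov (2015). Separate oracle counts originate with Lan (2016). They were obtained for smooth bilinear problems by Borodich et al. (2025) and for Hölder ones by Nguyen and Gasnikov (2026). We combine the three oracles on a common time axis, in the spirit of these works and of Zhang and Jaillet (2025), and treat the coupling by the extrapolation of Popov (1980). The combination is not the source of the improvement.

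**Known structure.** Separable and decomposable objectives admit fast methods when the decomposition is given (Hochbaum and Shanthikumar, 1990; Nesterov, 2005; Dong et al., 2022). So do saddle-point problems with a known low-dimensional block (Fomin and Gasnikov, 2026). These methods access the individual terms or blocks.

**Randomized smoothing.** Gaussian smoothing reduces the number of rounds by an amount that depends on the dimension (Duchi et al., 2012; Bubeck et al., 2019), or on the Gaussian width of local subdifferentials (Diakonikolas and Guzmán, 2024). Fresh perturbations create sampling noise, which keeps the total count at $\varepsilon^{-2}$. Our perturbations are never resampled. They evolve as random walks, an idea used by Devroye et al. (2013) to limit switching in online prediction. Their covariance is the accumulated outer product of past steps, as in full-matrix adaptive methods (Duchi et al., 2011), and we use the standard log-determinant bound (see Abbasi-Yadkori et al., 2011).

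**Parallel lower bounds.** Our hard instance is a chain, as in Woodworth and Srebro (2016), whose links are the shifted maxima of Nemirovski (1994). The random-rotation argument is standard; see Diakonikolas and Guzmán (2020).

**Paper organization.** Section 2 defines the function class. Section 3 analyzes one oracle along an arbitrary sequence of points. Section 4 treats Problem (1) and states the lower bound. The appendices contain the full algorithm and the proofs.

## 2 Definitions and Notations

All norms are Euclidean unless marked, and $\|h\|_{\mathbf P}^2=\langle\mathbf Ph,h\rangle$. The letters $C,c$ denote positive absolute constants, and $\widetilde O$ hides logarithms of the displayed parameters. An oracle returns a measurable selection $f'(x)\in\partial f(x)$ at any $x\in\mathbb R^d$. A *round* is a set of queries chosen before any of them is answered. We write
$$\Delta\phi(v;h)=\phi(v+h)+\phi(v-h)-2\phi(v).$$

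**Definition 1.** A convex function $\phi$ is *$(\nu,H)$-Hölder* if $\|\phi'(u)-\phi'(v)\|\le H\|u-v\|^\nu$ for all $u,v$ and all choices of subgradients. Here $0\le\nu\le1$ and $0^0=1$.

**Definition 2.** A function $f:\mathbb R^d\to\mathbb R$ belongs to $\mathcal R(k,\nu,H)$ if, up to a linear term, it has the form (2) with convex $(\nu,1)$-Hölder functions $\phi_j:\mathbb R^k\to\mathbb R$ and
$$\sum_{j=1}^J\|\mathbf A_jh\|^{1+\nu}\le H\|h\|^{1+\nu}\qquad\text{for all }h\in\mathbb R^d.\tag{3}$$

The representation only has to exist; no algorithm below uses it. For example, $\frac1{1+\nu}\sum_i|x_i|^{1+\nu}$ belongs to $\mathcal R(1,\nu,H)$ with $H=2^{1-\nu}d^{(1-\nu)/2}$, and so does every rotation of it. This is the constant used in the experiments of Nguyen and Gasnikov (2026).

For $\nu=0$, condition (3) follows from Lipschitz continuity of the sum. The next statement is proved in Appendix B.

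**Proposition 2.1.**

1. Every $f\in\mathcal R(k,\nu,H)$ is $(\nu,H)$-Hölder.
2. Let $f$ be a finite sum of convex functions on $\mathbb R^d$, each depending on at most $k$ linear forms. If $f$ is $(0,H)$-Hölder, in particular if it is $H/2$-Lipschitz, then $f\in\mathcal R(k,0,\sqrt k\,H)$.

## 3 Ensembles of Accelerated Trajectories

Fix integers $K,m\ge1$ and set
$$\tau_t=(t/K)^2,\qquad a_t=\tau_t-\tau_{t-1}.$$
Let $x_0,x_1,\dots,x_K$ be points of a bounded convex set, with $x_0$ deterministic, and let $d_t=x_t-x_{t-1}$.

We maintain $2m$ *replicas*, starting from $u_{i,0}=x_0$. Step $t$ is
$$
\begin{aligned}
v_{i,t}&=\frac{\tau_{t-1}u_{i,t-1}+a_tx_{t-1}}{\tau_t},\qquad G_t=\frac1{2m}\sum_{i=1}^{2m}f'(v_{i,t}),\\
u_{i,t}&=\frac{\tau_{t-1}u_{i,t-1}+a_t(x_t+\gamma_{i,t}d_t)}{\tau_t}.
\end{aligned}\tag{4}
$$
Here $\gamma_t=(\gamma_{1,t},\dots,\gamma_{m,t})$ is a standard Gaussian vector and $\gamma_{m+i,t}=-\gamma_{i,t}$. With all $\gamma_{i,t}$ equal to zero, (4) is the averaging scheme of Nesterov's accelerated method.

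The point $x_t$ may depend on $G_t$, but it is chosen before $\gamma_t$ is drawn. We formalize this as follows.

**Assumption 3.1.** There is a filtration $(\mathcal F_t)$ such that $x_t$ is $\mathcal F_{t-1}$-measurable, while $\gamma_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

Define the average point and the averaged linear minorant
$$\bar x=\sum_ta_tx_t,\qquad \underline f(x)=\sum_t\frac{a_t}{2m}\sum_i\big[f(v_{i,t})+\langle f'(v_{i,t}),x-v_{i,t}\rangle\big]\le f(x).$$
With $\Lambda=\log(3kK)$, put
$$\Theta=\min\Big\{K^{\frac{1-\nu}2},\ (k\Lambda)^{\frac{1-\nu}2}+\frac{k^2\Lambda}m\,K^{\frac{1-\nu}2}\Big\}.\tag{5}$$

**Theorem 3.2.** *Let $f\in\mathcal R(k,\nu,H)$ and let Assumption 3.1 hold. There is an integrable random variable $\mathcal E$ such that, almost surely and for all $x$,*
$$f(\bar x)-\underline f(x)\le\sum_{t=1}^Ka_t\langle G_t,x_t-x\rangle+\mathcal E,\tag{6}$$
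*and, for an absolute constant $C_0$,*
$$\mathbb E\,\mathcal E\le\frac{C_0H\Theta}{K^{1+\nu}}\Big(\mathbb E\sum_{t=1}^K\|d_t\|^2\Big)^{\frac{1+\nu}2}.\tag{7}$$

The proof is in Appendix C. The first entry of (5) gives the classical rate $K^{-(1+3\nu)/2}$. The second entry is the new one.

For intuition, take $\nu=0$. An accelerated step loses accuracy only on the terms whose kinks it crosses. Seen through any $\mathbf A_j$, the replicas form a Gaussian cloud in $\mathbb R^k$ that has spread along the past steps. A new step is usually short compared with this cloud, so few replicas cross a kink.

Two features make this useful. First, the cloud adapts to every $\mathbf A_j$ at once, although none of them is known. Second, each replica is an exact accelerated trajectory, so there is no sampling error of order $m^{-1/2}$. We need only an upper bound on the fraction of crossing replicas, and its error is of order $1/m$.

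## 4 Bilinear Saddle-Point Problem

**Assumption 4.1.** We have $f\in\mathcal R(k_x,\nu_x,H_x)$, $g\in\mathcal R(k_y,\nu_y,H_y)$ and $\|\mathbf B\|\le L_{xy}$. The sets $\mathcal X,\mathcal Y$ are compact and convex, with diameters $D_x,D_y>0$.

Unlike Nguyen and Gasnikov (2026), we impose regularity on the whole space, because replicas may leave the feasible set. They stay within distance $D_x\max_{i,t}|\gamma_{i,t}|$ of $\mathcal X$, and similarly for $\mathcal Y$.

Algorithm 1 in Appendix A runs one ensemble for $f$, with parameters $K_x,m_x$, and another for $g$, with parameters $K_y,m_y$. It updates the coupling $K_B$ times. Accuracy is measured by
$$\operatorname{Gap}(\bar x,\bar y)=\max_{y\in\mathcal Y}F(\bar x,y)-\min_{x\in\mathcal X}F(x,\bar y).$$
Let $\Theta_x,\Theta_y$ be the quantities (5) for the two functions.

**Theorem 4.2.** *Under Assumption 4.1, the output of Algorithm 1 satisfies*
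$$\mathbb E\operatorname{Gap}(\bar x,\bar y)\le\frac{2C_0H_xD_x^{1+\nu_x}\Theta_x}{K_x^{1+\nu_x}}+\frac{2C_0H_yD_y^{1+\nu_y}\Theta_y}{K_y^{1+\nu_y}}+\frac{2L_{xy}D_xD_y}{K_B}.$$
*The algorithm makes $2m_xK_x$ evaluations of $f'$ in $K_x$ rounds and $2m_yK_y$ evaluations of $g'$ in $K_y$ rounds. It computes $2K_B$ products with $\mathbf B$ or $\mathbf B^\top$, and at most $K_x+K_y+K_B$ projections onto each feasible set.*

The proof is in Appendix D. The three corollaries below are proved in Appendix E.

**Corollary 4.3.** *Let $E_x=\max\{1,H_xD_x^{1+\nu_x}/\varepsilon\}$. The guarantee $\mathbb E\operatorname{Gap}\le\varepsilon$ is attained with either column of Table 1 for $f$, either of the analogous columns for $g$, and $O(1+L_{xy}D_xD_y/\varepsilon)$ products with $\mathbf B,\mathbf B^\top$.*

| Cost for $f$ | $m_x=1$ (classical rate) | Large ensemble |
|---|---|---|
| Evaluations of $f'$ | $O\big(E_x^{\frac2{1+3\nu_x}}\big)$ | $\widetilde O\big(k_x^{9/4}E_x^{\frac{3-\nu_x}{2+2\nu_x}}\big)$ |
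| Rounds | $O\big(E_x^{\frac2{1+3\nu_x}}\big)$ | $\widetilde O\big(k_x^{\frac{1-\nu_x}{2+2\nu_x}}E_x^{\frac1{1+\nu_x}}\big)$ |

*Table 1. Complexity for Problem (1). The first column is the rate of Nguyen and Gasnikov (2026).*

The two exponents in the first row differ by
$$\frac2{1+3\nu}-\frac{3-\nu}{2+2\nu}=\frac{(1-\nu)(1-3\nu)}{2(1+\nu)(1+3\nu)}.$$
For fixed $k$, the total count therefore improves polynomially when $\nu<1/3$. The number of rounds improves polynomially for every $\nu<1$.

### 4.1 Nonsmooth minimization and linear optimization oracles

Without $g$ and $\mathbf B$, the method is (4) together with the projected step
$$x_t=\Pi_{\mathcal X}(x_{t-1}-a_tG_t/\eta_x).\tag{8}$$

**Corollary 4.4.** *Let $f$ be an $M$-Lipschitz function on $\mathbb R^d$ that is a finite sum of convex functions, each depending on at most $k$ linear forms. Let $\mathcal X$ be a compact convex set of diameter $D$, and let $\varepsilon\le MD$. Then (4) and (8) give $\mathbb E f(\bar x)-\min_{\mathcal X}f\le\varepsilon$ with*
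$$\widetilde O\big(k^3(MD/\varepsilon)^{3/2}\big)$$
*subgradient evaluations.*

**Corollary 4.5.** *Let $\mathcal D$ be a finite Minkowski sum of compact convex sets of dimension at most $k$. Suppose that $\mathcal D$ has diameter at most $M$ and is accessible only by maximizing linear functions over it. For any point $p$ and $\varepsilon\le M$, after $\widetilde O(k^3(M/\varepsilon)^{3/2})$ oracle calls one obtains a convex combination $\bar s$ of the answers with*
$$\mathbb E\|\bar s-p\|\le\operatorname{dist}(p,\mathcal D)+\varepsilon.$$

For general sets, such as a simplex, order $(M/\varepsilon)^2$ extreme points are necessary (Jaggi, 2013). Corollary 4.5 covers all zonotopes. It also covers base polytopes of sums of submodular functions with small supports, accessed through the greedy oracle of the sum.

### 4.2 Lower bound

The next theorem applies to Problem (1) without coupling. Its proof is in Appendix F.

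**Theorem 4.6.** *Fix $\nu\in[0,1]$, integers $k,K,P\ge1$, and numbers $H,D>0$ and $\rho\ge1$. For all large $d$ the following holds. Let $\mathcal X\subset\mathbb R^d$ be the ball of diameter $D$ centered at zero. Consider any randomized algorithm that makes $K$ rounds of $P$ value and subgradient queries in $\rho\mathcal X$ and returns $\hat x\in\mathcal X$. Then some $f\in\mathcal R(k,\nu,H)$ satisfies*
$$\mathbb Ef(\hat x)-\min_{\mathcal X}f\ \ge\ c\,HD^{1+\nu}\,\frac{\min\{k,K\}^{\frac{1-\nu}2}}{K^{1+\nu}}.$$

The constant $c$ does not depend on $P$ or $\rho$. Hence the smaller of the two round counts in Table 1 is optimal up to logarithms. In particular, the classical exponent describes the round complexity only while $K\lesssim k$.

## 5 Conclusions

On sums of low-dimensional convex terms, the black-box rate can be improved without any knowledge of the terms. An ensemble of randomly perturbed accelerated trajectories lowers the nonsmooth complexity from $\varepsilon^{-2}$ to $\widetilde O(\varepsilon^{-3/2})$. It attains the optimal number of parallel rounds for all Hölder exponents and term dimensions, and it preserves the separation of the three oracles in bilinear minimax problems.

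The main remaining question is the optimal total count. For fixed $k$, our results place its exponent between $\frac1{1+\nu}$ and $\min\{\frac2{1+3\nu},\frac{3-\nu}{2+2\nu}\}$. We also do not know whether randomization is necessary.

## A The Sliding Algorithm

Let $\mathcal Z=\mathcal X\times\mathcal Y$, and set
$$Q(x,y)=(\mathbf B^\top y,-\mathbf Bx),\qquad \mathbf P=\operatorname{diag}(D_x^{-2}\mathbf I,D_y^{-2}\mathbf I),\qquad M_B=L_{xy}D_xD_y,$$
$$\eta_x=\frac{2C_0H_xD_x^{\nu_x-1}\Theta_x}{K_x^{1+\nu_x}},\qquad \eta_y=\frac{2C_0H_yD_y^{\nu_y-1}\Theta_y}{K_y^{1+\nu_y}}.$$
The algorithm builds a piecewise constant path $z(\tau)=(x(\tau),y(\tau))$ on $[0,1)$. Each oracle has its own partition of this interval and supplies one affine map per cell.

**Algorithm 1 (Ensemble Sliding).** Input: $z_0=(x_0,y_0)\in\mathcal Z$.

1. *Oracle $f$.* Its cells are $[\tau_{t-1},\tau_t)$, with $\tau_t=(t/K_x)^2$. At the start of cell $t$, compute $G_t$ from (4) and put
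$$V_f(z)=\Big(G_t+\frac{\eta_x}{a_t}(x-x_{t-1}),\ 0\Big).$$
At its end, let $x_t$ be the average of $x(\tau)$ over the cell, draw $\gamma_t$, and update the replicas.
2. *Oracle $g$.* Define $V_g$ in the same way on the $y$-block, with $K_y,m_y,\eta_y$ and independent Gaussian variables.
3. *Coupling.* Its cells are $[(s-1)/K_B,s/K_B)$. Let $w_s$ be the average of $z(\tau)$ over cell $s$, with $w_{-1}=w_0=z_0$. On cell $s$, put
$$V_B(z)=Q(2w_{s-1}-w_{s-2})+2M_B\mathbf P(z-w_{s-1}).$$
4. On each cell of the common refinement, in order, let $z(\tau)\in\mathcal Z$ solve
$$\langle(V_f+V_g+V_B)(z(\tau)),\,z(\tau)-z\rangle\le0\qquad\text{for all }z\in\mathcal Z.\tag{9}$$
5. Return $\bar z=(\bar x,\bar y)=\int_0^1z(\tau)\,d\tau$.

The map in (9) is the gradient of a strongly convex quadratic whose Hessian is scalar on each block. Step 4 is therefore one projection onto $\mathcal X$ and one onto $\mathcal Y$.

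## B Proof of Proposition 2.1

For part 1, the chain rule, Hölder's inequality and (3) give
$$\langle f'(x)-f'(x'),h\rangle\le\sum_j\|\mathbf A_j(x-x')\|^\nu\|\mathbf A_jh\|\le H\|x-x'\|^\nu\|h\|.$$

For part 2, write $f=\sum_jf_j$. Let $f_j^\infty(h)=\lim_{s\to\infty}f_j(sh)/s$ be the recession function of $f_j$. The function $N_j(h)=f_j^\infty(h)+f_j^\infty(-h)$ is nonnegative, even and sublinear, and
$$\sum_jN_j(h)=\lim_{s\to\infty}\frac{\Delta f(0;sh)}s\le H\|h\|.$$
Thus each $N_j$ is a finite seminorm that depends on at most $k$ linear forms. John's theorem gives $\mathbf A_j\in\mathbb R^{k\times d}$ with
$$N_j(h)\le\|\mathbf A_jh\|\le\sqrt k\,N_j(h).$$
This proves (3) with constant $\sqrt k\,H$.

Any subgradients $\xi,\xi'$ of $f_j$, taken at any two points, satisfy
$$\langle\xi-\xi',h\rangle\le N_j(h)\le\|\mathbf A_jh\|.$$
Hence $f_j-\langle f_j'(0),\cdot\rangle$ is constant along $\ker\mathbf A_j$. It equals $\phi_j\circ\mathbf A_j$ for a convex $(0,1)$-Hölder function $\phi_j$ on the range of $\mathbf A_j$. Extend $\phi_j$ to $\mathbb R^k$ by composing it with the orthogonal projection onto that range. ∎

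## C Proof of Theorem 3.2

We first prove three lemmas. Throughout, $\gamma$ and $\gamma'$ are independent standard Gaussian scalars.

**Lemma C.1.** *Let $\phi:\mathbb R^k\to\mathbb R$ be convex and $(\nu,L)$-Hölder, and let $\Psi(v,h)=\mathbb E\,\Delta\phi(v;(1+\gamma)h)$. Then:*

1. *$0\le\Psi(v,h)\le2L\|h\|^{1+\nu}$.*
2. *For $r\ge1$, the function $\Psi$ is $CLr$-Lipschitz on $\{(v,h):\|h\|\le r\}$.*
3. *If $\xi\sim N(0,\Sigma)$ with $\Sigma\succ0$, then*
$$\mathbb E\Psi(v+\xi,h)\le2L\|h\|^{1+\nu}\min\{1,\|h\|_{\Sigma^{-1}}\}^{1-\nu}.$$

*Proof.* We have
$$0\le\Delta\phi(v;h)=\int_0^1\langle\phi'(v+sh)-\phi'(v-sh),h\rangle\,ds\le\frac{2^\nu}{1+\nu}L\|h\|^{1+\nu}\le L\|h\|^{1+\nu}.$$
Since $\mathbb E|1+\gamma|^{1+\nu}\le2$, part 1 follows.

Along any segment in $(v,h)$, the derivative of $\Delta\phi$ is almost everywhere
$$\langle\phi'(v+h)+\phi'(v-h)-2\phi'(v),\dot v\rangle+\langle\phi'(v+h)-\phi'(v-h),\dot h\rangle.$$
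Both coefficient vectors have norm at most $2L\|h\|^\nu$. Replacing $h$ by $(1+\gamma)h$ and averaging gives part 2.

For part 3, assume $h\neq0$ and put $\sigma=1/\|h\|_{\Sigma^{-1}}$. Since $\Sigma\succeq\sigma^2hh^\top$, we may write $\xi=\sigma\gamma'h+\xi'$ with $\xi'$ independent of $\gamma'$. Condition on $\xi'$. The function $\chi(s)=\phi(v+\xi'+sh)$ is $(\nu,L\|h\|^{1+\nu})$-Hölder. Its smoothing $\tilde\chi(s)=\mathbb E\chi(s+\sigma\gamma')$ satisfies
$$\tilde\chi''(s)=\sigma^{-1}\mathbb E\big[\gamma'\big(\chi'(s+\sigma\gamma')-\chi'(s)\big)\big]\le L\|h\|^{1+\nu}\sigma^{\nu-1}.$$
Therefore $\Delta\tilde\chi(0;a)\le a^2L\|h\|^{1+\nu}\sigma^{\nu-1}$ for every $a$. Take $a=1+\gamma$, use $\mathbb E(1+\gamma)^2=2$, and combine the result with part 1. ∎

The steps $d_t$ depend on earlier perturbations, so the replicas are not independent. The next lemma restores independence by completing the random walks to a prescribed covariance.

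**Lemma C.2.** *Let $h_s\in\mathbb R^k$ be $\mathcal F_{s-1}$-measurable, and set*
$$\mathbf C_t=\sum_{s<t}h_sh_s^\top,\qquad \xi_{i,t}=\sum_{s<t}\gamma_{i,s}h_s,\qquad 1\le i\le m.$$
*Let $\zeta_1,\dots,\zeta_m\sim N(0,\mathbf I_k)$ be independent of each other and of $\mathcal F_K$. For each $t$ and each deterministic $\Sigma\succ0$, there are independent vectors $\xi^\Sigma_{1,t},\dots,\xi^\Sigma_{m,t}$ with law $N(0,\Sigma)$ such that*
$$\xi_{i,t}^\Sigma=\xi_{i,t}+(\Sigma-\mathbf C_t)^{1/2}\zeta_i\qquad\text{on the event }\{\mathbf C_t\preceq\Sigma\}.$$

*Proof.* Put $\tilde h_s=h_s\mathbf 1\{\mathbf C_{s+1}\preceq\Sigma\}$, which is $\mathcal F_{s-1}$-measurable. Because $\mathbf C_s$ is nondecreasing, $\tilde{\mathbf C}=\sum_{s<t}\tilde h_s\tilde h_s^\top\preceq\Sigma$. Define
$$\xi_{i,t}^\Sigma=\sum_{s<t}\gamma_{i,s}\tilde h_s+(\Sigma-\tilde{\mathbf C})^{1/2}\zeta_i.$$
On $\{\mathbf C_t\preceq\Sigma\}$ no step is truncated, which gives the stated identity.

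For fixed $\alpha_1,\dots,\alpha_m\in\mathbb R^k$, the process
$$M_r=\exp\Big(\sum_{s\le r}\sum_{i}\Big[\sqrt{-1}\,\gamma_{i,s}\langle\alpha_i,\tilde h_s\rangle+\tfrac12\langle\alpha_i,\tilde h_s\rangle^2\Big]\Big)$$
is a bounded martingale with mean one. Integrating out the $\zeta_i$ gives
$$\mathbb E\exp\Big(\sqrt{-1}\sum_i\langle\alpha_i,\xi^\Sigma_{i,t}\rangle\Big)=\mathbb E[M_{t-1}]\exp\Big(-\tfrac12\sum_i\|\alpha_i\|_\Sigma^2\Big).$$
This is the required characteristic function. ∎

**Lemma C.3.** *Let $\phi:\mathbb R^k\to\mathbb R$ be convex and $(\nu,1)$-Hölder. Let $\mathbf A\in\mathbb R^{k\times d}$ and $\omega^2=\mathbb E\sum_t\|\mathbf Ad_t\|^2$. Under Assumption 3.1,*
$$\mathbb E\sum_{t=1}^K\frac{\tau_t}{2m}\sum_{i=1}^{2m}\Delta\phi\big(\mathbf Av_{i,t};\mathbf A(u_{i,t}-v_{i,t})\big)\le\frac{C\,\Theta\,\omega^{1+\nu}}{K^{1+\nu}}.\tag{10}$$

*Proof.* The vectors $-\gamma_t$ also satisfy Assumption 3.1, so it suffices to bound the average over $i\le m$. The case $\omega=0$ is trivial. Otherwise, replacing $\mathbf A$ by $\mathbf A/\omega$ and $\phi$ by $\omega^{-1-\nu}\phi(\omega\,\cdot)$ reduces the claim to $\omega=1$. Put
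$$e_t=\mathbf Ad_t,\qquad h_t=a_te_t,\qquad S^2=\sum_t\|e_t\|^2.$$
Then $\mathbb ES^2=1$ and $\mathbb ES^{1+\nu}\le1$.

**Step 1: Change of variables.** With the notation of Lemma C.2, recursion (4) gives
$$\tau_t\mathbf A(v_{i,t}-x_0)=c_t+\xi_{i,t},\qquad \tau_t\mathbf A(u_{i,t}-v_{i,t})=(1+\gamma_{i,t})h_t,$$
where
$$c_t=\sum_{s<t}a_s\mathbf A(x_s-x_0)+a_t\mathbf A(x_{t-1}-x_0).$$
The function $\phi_t(w)=\tau_t\phi(\mathbf Ax_0+w/\tau_t)$ is $(\nu,\tau_t^{-\nu})$-Hölder. Let $\Psi_t$ be the function associated with it in Lemma C.1. Conditioning on $\mathcal F_{t-1}$ shows that the quantity to be bounded is $\mathbb E\sum_tZ_t$, where
$$Z_t=\frac1m\sum_{i\le m}\Psi_t(c_t+\xi_{i,t},h_t).$$

Set $b_t=\tau_t^{-\nu}\|h_t\|^{1+\nu}$. Since $a_t\le2t/K^2$,
$$b_t\le4K^{-1-\nu}\|e_t\|^{1+\nu},\qquad \sum_tb_t\le4K^{-1-\nu}K^{\frac{1-\nu}2}S^{1+\nu}.\tag{11}$$
Lemma C.1 gives $Z_t\le2b_t$. This proves (10) with the first entry of (5).

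It also disposes of the event $\{S^2>K\}$. There $K^{(1-\nu)/2}S^{1+\nu}\le S^2$, so this event contributes at most $8K^{-1-\nu}$. On the complementary event $\mathcal G=\{S^2\le K\}$,
$$\|h_t\|\le\sqrt K,\qquad \|c_t\|\le\sum_s\|e_s\|\le K,\qquad \operatorname{tr}\mathbf C_t\le K.\tag{12}$$

**Step 2: A uniform one-sided bound.** Put $\delta=K^{-6}k^{-1/2}$. Take a $\delta^2$-net, in operator norm, of the positive semidefinite matrices of trace at most $K$, and add $2\delta^2\mathbf I$ to each element. Every such matrix $\mathbf C$ then has a net element $\Sigma$ with
$$\mathbf C+\delta^2\mathbf I\preceq\Sigma\preceq\mathbf C+3\delta^2\mathbf I.\tag{13}$$

Let $\mathcal N$ consist of all tuples $(t,\Sigma,c,h)$ in which $1\le t\le K$, the matrix $\Sigma$ is in this net, and $c$ and $h\ne0$ are points of $(\delta/\sqrt k)\mathbb Z^k$ of norm at most $K$. The volume bound for nets gives
$$|\mathcal N|\le K(3K/\delta^2)^{k^2}(3K\sqrt k/\delta)^{2k},\qquad\text{so}\qquad\log(1+|\mathcal N|)\le Ck^2\Lambda.$$

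For each tuple, Lemmas C.1 and C.2 show that the variables
$$Y_i=\frac{\Psi_t(c+\xi^\Sigma_{i,t},h)}{2\tau_t^{-\nu}\|h\|^{1+\nu}},\qquad i\le m,$$
are independent, identically distributed and contained in $[0,1]$. We use the same $\zeta_i$ for all tuples. Since $e^y\le1+2y$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_iY_i-2m\,\mathbb EY_1\Big)\le1.$$
Consequently,
$$W=\max\Big\{0,\ \max_{\mathcal N}\Big(\sum_iY_i-2m\,\mathbb EY_1\Big)\Big\}\qquad\text{satisfies}\qquad\mathbb Ee^W\le1+|\mathcal N|.$$
Take $\lambda=\log(K(1+|\mathcal N|))$. Using $(W-\lambda)_+\le e^{W-\lambda}$ and $S^{1+\nu}\le K$ on $\mathcal G$, we obtain
$$\mathbb E\big[WS^{1+\nu}\mathbf 1_{\mathcal G}\big]\le\lambda+K\,\mathbb Ee^{W-\lambda}\le Ck^2\Lambda.\tag{14}$$

**Step 3: Rounding.** Work on $\mathcal G$ and fix $t$. Choose $\Sigma$ as in (13) for $\mathbf C=\mathbf C_t$. Round the coordinates of $c_t$ and $h_t$ toward zero on the grid, obtaining $\hat c$ and $\hat h$. Each vector moves by at most $\delta$, and $\|\hat h\|\le\|h_t\|$. By Lemma C.2 and (13),
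$$\|\xi^\Sigma_{i,t}-\xi_{i,t}\|\le\sqrt3\,\delta\|\zeta_i\|.$$
By Lemma C.1 and (12), the function $\Psi_t$ is $CK^3$-Lipschitz on the relevant region.

Write $\bar\zeta=\frac1m\sum_i\|\zeta_i\|$. Let $\mathbb E_\xi$ integrate over a fresh $\xi\sim N(0,\Sigma)$, with everything else fixed. Then
$$
\begin{aligned}
Z_t&\le\frac1m\sum_i\Psi_t(\hat c+\xi^\Sigma_{i,t},\hat h)+CK^3\delta(1+\bar\zeta)\\
&\le2\,\mathbb E_\xi\Psi_t(\hat c+\xi,\hat h)+\frac{2b_tW}m+CK^3\delta(1+\bar\zeta)\\
&\le2\,\mathbb E_\xi\Psi_t(\hat c+\xi,h_t)+\frac{2b_tW}m+CK^3\delta(1+\bar\zeta).
\end{aligned}
$$
The second line uses the definition of $W$, and is trivial if $\hat h=0$. Part 3 of Lemma C.1 and (13) now give
$$Z_t\le4b_t\,r_t^{1-\nu}+\frac{2b_tW}m+CK^3\delta(1+\bar\zeta),\qquad r_t=\min\big\{1,\|h_t\|_{(\mathbf C_t+\delta^2\mathbf I)^{-1}}\big\}.\tag{15}$$

**Step 4: Summation.** Use $\min\{1,s\}\le2\log(1+s)$ and the rank-one determinant identity. On $\mathcal G$,
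$$\sum_tr_t^2\le2\log\det(\mathbf I+\delta^{-2}\mathbf C_{K+1})\le2k\log(1+K/\delta^2)\le Ck\Lambda.$$
Hölder's inequality and (11) then yield
$$\sum_tb_tr_t^{1-\nu}\le CK^{-1-\nu}S^{1+\nu}(k\Lambda)^{\frac{1-\nu}2}.$$
Sum (15) over $t$ and take the expectation on $\mathcal G$. The middle term is controlled by (11) and (14). The last term contributes at most $CK^4\delta\sqrt k=CK^{-2}$, because $\mathbb E\bar\zeta\le\sqrt k$. Adding the contribution of $\{S^2>K\}$ gives
$$\mathbb E\sum_tZ_t\le CK^{-1-\nu}\Big[(k\Lambda)^{\frac{1-\nu}2}+\frac{k^2\Lambda}mK^{\frac{1-\nu}2}+1\Big].$$
Since $k\Lambda\ge1$, this is (10) with the second entry of (5). ∎

**Proof of Theorem 3.2.** Let $\ell_{i,t}$ be the linearization of $f$ at $v_{i,t}$, and put
$$R_{i,t}=\Delta f(v_{i,t};u_{i,t}-v_{i,t}).$$
Applying $\ell_{i,t}\le f$ at the point $2v_{i,t}-u_{i,t}$ gives $f(u_{i,t})\le\ell_{i,t}(u_{i,t})+R_{i,t}$. Since $\ell_{i,t}$ is an affine minorant of $f$, recursion (4) implies
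$$\tau_tf(u_{i,t})\le\tau_{t-1}f(u_{i,t-1})+a_t\ell_{i,t}(x)+a_t\langle f'(v_{i,t}),\,x_t-x+\gamma_{i,t}d_t\rangle+\tau_tR_{i,t}.$$
Sum over $t$ and average over $i$. The perturbations cancel in pairs, so the average of the $u_{i,K}$ equals $\bar x$. Jensen's inequality gives (6) with
$$\mathcal E=\sum_t\frac1{2m}\sum_i\Big[a_t\gamma_{i,t}\langle f'(v_{i,t}),d_t\rangle+\tau_tR_{i,t}\Big].$$
All terms are integrable, because the $d_t$ are bounded and the subgradients grow at most linearly. The first term has mean zero, because $v_{i,t}$ and $d_t$ are $\mathcal F_{t-1}$-measurable.

Second differences are additive and vanish on linear functions. Lemma C.3, applied to each term of (2), therefore gives
$$\mathbb E\,\mathcal E\le C\Theta K^{-1-\nu}\sum_j\omega_j^{1+\nu},\qquad \omega_j^2=\mathbb E\sum_t\|\mathbf A_jd_t\|^2.$$

It remains to sum over $j$. Let $\xi$ be a centered Gaussian vector with covariance $\mathbb E\sum_td_td_t^\top$, so that $\mathbb E\|\mathbf A_j\xi\|^2=\omega_j^2$. The Gaussian moment bound $\mathbb E\|\mathbf A_j\xi\|^4\le3\omega_j^4$ and Hölder's inequality give $\mathbb E\|\mathbf A_j\xi\|\ge\omega_j/\sqrt3$. Hence, by Jensen's inequality and (3),
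$$\sum_j\omega_j^{1+\nu}\le3\,\mathbb E\sum_j\|\mathbf A_j\xi\|^{1+\nu}\le3H\,\mathbb E\|\xi\|^{1+\nu}\le3H\Big(\mathbb E\sum_t\|d_t\|^2\Big)^{\frac{1+\nu}2}.$$
This proves (7). ∎

## D Proof of Theorem 4.2

Fix $z=(x,y)\in\mathcal Z$. For $\square\in\{f,g,B\}$, put
$$I_\square=\int_0^1\langle V_\square(z(\tau)),z(\tau)-z\rangle\,d\tau.$$
By (9), $I_f+I_g+I_B\le0$.

**Step 1: The function oracles.** Let $\mathcal F_t$ be generated by $\gamma_1,\dots,\gamma_t$ and all Gaussian variables of the $g$-ensemble. The path on $[0,\tau_t)$ does not use $\gamma_t$ or later vectors, so Assumption 3.1 holds. Also $\sum_ta_tx_t=\bar x$.

Jensen's inequality on each cell gives
$$I_f\ge\sum_t\big[a_t\langle G_t,x_t-x\rangle+\eta_x\langle d_t,x_t-x\rangle\big].$$
We have $2\langle d_t,x_t-x\rangle=\|d_t\|^2+\|x_t-x\|^2-\|x_{t-1}-x\|^2$. Together with (6), this yields
$$f(\bar x)-\underline f(x)\le I_f+\mathcal U_f,\qquad \mathcal U_f=\mathcal E-\frac{\eta_x}2\sum_t\|d_t\|^2+\frac{\eta_x}2D_x^2.$$
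The variable $\mathcal U_f$ does not depend on $z$. Put $s=D_x^{-2}\,\mathbb E\sum_t\|d_t\|^2$. By (7) and the choice of $\eta_x$,
$$\mathbb E\,\mathcal U_f\le\frac{\eta_xD_x^2}2\big(s^{\frac{1+\nu_x}2}-s+1\big)\le\eta_xD_x^2.$$
The same argument applies to $g$.

**Step 2: The coupling.** The linear map $Q$ is skew-symmetric and satisfies $|\langle Qh,h'\rangle|\le M_B\|h\|_{\mathbf P}\|h'\|_{\mathbf P}$. Write $n=K_B$ and $q_s=w_s-w_{s-1}$, so that $q_0=0$. Then
$$Q(2w_{s-1}-w_{s-2})=Qw_s-Q(q_s-q_{s-1}).$$
Summation by parts gives
$$
\begin{aligned}
\sum_{s=1}^n\langle Q(q_s-q_{s-1}),w_s-z\rangle&=\langle Qq_n,w_n-z\rangle-\sum_s\langle Qq_{s-1},q_s\rangle\\
&\le M_B\Big(\tfrac12\|w_n-z\|_{\mathbf P}^2+\sum_s\|q_s\|_{\mathbf P}^2\Big).
\end{aligned}
$$
As in Step 1, the quadratic part of $V_B$ contributes to $I_B$ at least
$$\frac{M_B}n\Big(\sum_s\|q_s\|_{\mathbf P}^2+\|w_n-z\|_{\mathbf P}^2-\|z_0-z\|_{\mathbf P}^2\Big).$$
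By skew-symmetry, $\langle Qw_s,w_s-z\rangle=\langle Qz,w_s-z\rangle$. Since $\|z_0-z\|_{\mathbf P}^2\le2$, we conclude that
$$\langle Qz,\bar z-z\rangle\le I_B+2M_B/K_B.$$

**Step 3: The gap.** Adding the three estimates gives, for all $z\in\mathcal Z$ at once,
$$f(\bar x)-\underline f(x)+g(\bar y)-\underline g(y)+\langle y,\mathbf B\bar x\rangle-\langle\bar y,\mathbf Bx\rangle\le\mathcal U_f+\mathcal U_g+\frac{2M_B}{K_B}.\tag{16}$$
Use $\underline f\le f$ and $\underline g\le g$, maximize over $z$, and take expectations. The operation counts follow from the description of Algorithm 1. ∎

## E Proofs of Corollaries 4.3–4.5

**Corollary 4.3.** We make each term of Theorem 4.2 at most $\varepsilon/3$. For the last term, take $K_B=\max\{1,\lceil6M_B/\varepsilon\rceil\}$. For the first term, drop the subscript $x$.

With $m=1$, the bound $\Theta\le K^{(1-\nu)/2}$ shows that $K=O(E^{2/(1+3\nu)})$ suffices.

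For the large ensemble, let $K$ be the least positive integer with $K^{1+\nu}\ge12C_0(k\Lambda)^{(1-\nu)/2}E$, and take
$$m=\Big\lceil k^2\Lambda\,\big(K/(k\Lambda)\big)^{\frac{1-\nu}2}\Big\rceil.$$
Then $\Theta\le2(k\Lambda)^{(1-\nu)/2}$, so the first term is at most $\varepsilon/3$. Moreover,
$$K=\widetilde O\big(k^{\frac{1-\nu}{2+2\nu}}E^{\frac1{1+\nu}}\big),\qquad 2mK=\widetilde O\big(k^{\frac{3+\nu}2}K^{\frac{3-\nu}2}\big).$$
The resulting exponent of $k$ is $\frac{3+\nu}2+\frac{(1-\nu)(3-\nu)}{4(1+\nu)}$. It is convex in $\nu$ and equals $9/4$ and $2$ at the endpoints, so it is at most $9/4$. The choices for $g$ are made independently in the same way. ∎

**Corollary 4.4.** With only the map $V_f$ present, (9) is the step (8), and Step 1 of Appendix D gives
$$\mathbb E\Big[f(\bar x)-\min_{\mathcal X}\underline f\Big]\le\eta_xD^2.\tag{17}$$
By Proposition 2.1, $f\in\mathcal R(k,0,2\sqrt k\,M)$. The large-ensemble parameters therefore require $\widetilde O(k^{9/4}(\sqrt k\,MD/\varepsilon)^{3/2})$ evaluations. ∎

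**Corollary 4.5.** Let $\mathcal X$ be the unit ball and $f(x)=\max_{s\in\mathcal D}\langle s-p,x\rangle$. Support functions add under Minkowski sums, and the subgradients of $f$ lie in $\mathcal D-p$. Proposition 2.1 gives $f\in\mathcal R(k,0,\sqrt k\,M)$.

An oracle answer $s$ yields the linearization $\langle s-p,\cdot\rangle$. Hence $\underline f=\langle\bar s-p,\cdot\rangle$ for a convex combination $\bar s$ of the answers, and $\min_{\mathcal X}\underline f=-\|\bar s-p\|$. Also $f(\bar x)\ge-\operatorname{dist}(p,\mathcal D)$. Substitute both facts into (17) and choose the parameters as before. ∎

## F Proof of Theorem 4.6

The class and the claimed bound are compatible with rescaling the argument and the values of $f$. We may therefore take $\mathcal X$ to be the unit ball and use any convenient $H$.

**Step 1: The instance.** Set
$$q=\min\{k,K+1\},\qquad J=\lceil(K+1)/q\rceil,\qquad N=Jq,$$
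so that $K+1\le N\le2(K+1)$. Let
$$r=N^{-1/2},\qquad \beta=\frac r{4N},\qquad \mu=\frac\beta{20}.$$
On $\mathbb R^{q+1}$, define
$$\psi(u_0,\dots,u_q)=\max\Big\{0,\ \max_{1\le i\le q}(u_0-u_i-i\beta)\Big\},\qquad \phi(u)=\min_{u'}\Big\{\psi(u')+\frac{\|u-u'\|^2}{2\mu}\Big\}.$$
The function $\psi$ is $\sqrt2$-Lipschitz. Hence $\max\{0,\psi-\mu\}\le\phi\le\psi$, and the minimizer $u'$ is within distance $\sqrt2\mu<\beta/10$ of $u$. Moreover,
$$\|\nabla\phi(u)-\nabla\phi(\tilde u)\|\le\min\{2\sqrt2,\|u-\tilde u\|/\mu\}\le3\mu^{-\nu}\|u-\tilde u\|^\nu.$$

Let $o_1,\dots,o_N$ be a uniformly random orthonormal frame in $\mathbb R^d$. Put $w_0=r$ and $w_i=\langle o_i,x\rangle$, and define
$$f(x)=\frac{\mu^\nu}3\sum_{j=1}^J\phi\big(w_{(j-1)q},w_{(j-1)q+1},\dots,w_{jq}\big).$$
The function $\phi$ is unchanged when a constant is added to all its arguments. Each term therefore depends on $x$ through a projection onto $\mathbf 1^\perp\cong\mathbb R^q$, and $q\le k$. Each $w_i$ occurs in at most two terms, so the corresponding maps satisfy $\sum_j\|\mathbf A_jh\|^2\le2\|h\|^2$. By Hölder's inequality,
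$$f\in\mathcal R(k,\nu,H),\qquad H=2J^{\frac{1-\nu}2}.$$

The minimum of $f$ over $\mathcal X$ is zero, attained at $x=r\sum_io_i$. If $|w_N|\le\beta/10$, keeping the last affine piece of each term gives
$$f(x)\ge\frac{\mu^\nu}3\big(r-w_N-N\beta-J\mu\big)\ge\frac{\mu^\nu r}6\ge c\,H\,\frac{q^{\frac{1-\nu}2}}{N^{1+\nu}}.\tag{18}$$

**Step 2: One new direction per round.** Define $f_t$ like $f$, but delete from the functions $\psi$ every affine piece whose subtracted coordinate has global index greater than $t$. Then $f_t$ depends only on $o_1,\dots,o_t$.

Suppose $|w_i|\le\beta/10$ for all $i\ge t$. For each term, consider the ball of radius $\beta/10$ around its argument. On this ball, every coordinate with index at least $t$ has absolute value at most $\beta/5$.

- In the term containing the piece with index $t$, every later piece is smaller than that piece by at least $3\beta/5$.
- In all later terms, every nonconstant piece is at most $-3\beta/5$.

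Thus the deletions change nothing on these balls. The balls contain the proximal points in their interiors, so $f$ and $f_t$ have the same value and gradient at $x$.

**Step 3: The random frame.** Fix the random bits of the algorithm. Simulate it with $f_t$ answering round $t$, and regard the output as a query in round $K+1\le N$. The queries of round $t$ then depend only on $o_1,\dots,o_{t-1}$.

Given these vectors, each $o_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Every query $x$ of round $t$ has norm at most $\rho$, so
$$\mathbb P\big(|\langle o_i,x\rangle|>\beta/10\big)\le2\exp\Big(-\frac{(d-N)\beta^2}{200\rho^2}\Big).$$
For large $d$, the union of these at most $(K+1)PN$ events has probability at most $1/2$.

Outside this union, Step 2 shows by induction that the simulated run is the true run on $f$, and the output satisfies (18). Averaging over the random bits and then fixing a frame proves the theorem. ∎
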